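# The Size of Multiple-Reward Fitted-Q Functions on Noisy Trial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the number of linear pieces computed by linear fitted-Q iteration with $D$ reward functions can grow with the number $N$ of sampled trajectories. If rewards arrive only at the last of $T$ stages, the growth exponent is $(D-1)(T-1)$. If the rewards carry Gaussian noise at every stage, it is $5(D-1)/4$ for every horizon $T\ge3$. More generally, we give the exponent for every set of noisy stages. The upper bounds do not require a correct linear model. They are attained, up to logarithmic factors, by independent samples from one fixed, uniformly randomized trial. With two rewards, the action recommended to a given patient at a noisy stage changes $O(N^{1/4})$ times in expectation as the preference varies, and this exponent is also sharp. Our main tool compares the randomly perturbed graph of a difference of convex maps with an affine subspace.

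**Keywords:** reinforcement learning, multiple rewards, linear regression, smoothed analysis, convex geometry

## 1. Introduction

A sequential clinical trial records several outcomes for each patient, and decision makers disagree about how to weigh them. Lizotte, Bowling, and Murphy (2012) address this by running linear fitted-Q iteration for all weightings at once. The fitted coefficients are piecewise-linear functions of the weight vector, or *preference*, and their algorithms compute every piece. With two rewards, $N$ patients and $T$ stages, their bound on the number of pieces is of order $N^{T-1}$. This suggests that exact computation is confined to very short horizons.

That bound treats the data as arbitrary, but trial data are sampled and outcomes are measured with error. We therefore ask: *how many pieces can there be when the data come from a trial, and how does the answer depend on when the noisy measurements are taken?*

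It is not obvious that noise helps. Regression averages the errors of $N$ patients, so only a perturbation of size $N^{-1/2}$ reaches the coefficients. The perturbation shrinks as the number of potential breakpoints grows. In addition, the fitted functions are not convex in the preference, so their pieces are not the vertices of a Pareto front.

We find that sampling alone does not lower the exponent, while measurement noise does. Each noisy stage cuts the horizon. The complexity created after such a stage passes through it as a factor of only $N^{1/4}$ for each dimension of the preference space, however many stages created it.

## 2. Existing Bounds, Related Results, and Our Contributions

Barrett and Narayanan (2008) computed optimal policies for all preferences in a finite Markov decision process (MDP). Lizotte et al. (2010, 2012) introduced the regression version studied here. Later work computes exact Pareto fronts of known MDPs (Li et al., 2024) and bounds the samples needed to learn with several rewards (Chen and Zhang, 2026; Wang, 2026). Smoothed analysis bounds the number of Pareto optima of a fixed feasible set under perturbed linear objectives (Beier and Vöcking, 2004; Brunsch and Röglin, 2015). These later results do not count the pieces of a nonconvex least-squares recursion.

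The closest probabilistic results concern neural networks. Hanin and Rolnick (2019) and Tseran and Montúfar (2021) bound the expected number of regions of ReLU and maxout networks. For $n$ units, input dimension $d$, bounded gradients and a large bound $\rho$ on the bias densities, the bound has order $(n\rho)^d$. Their hypotheses fail here, because the $N$ maximizations at a stage share a perturbation of fixed dimension. Even a formal substitution of $n\asymp N$ and $\rho\asymp\sqrt N$ gives only $N^{3d/2}$, and it needs noise at every stage.

This paper contributes:

- The exact growth exponent of the number of pieces, for every horizon, number of rewards, and set of noisy stages.
- A general bound on the number of convex cells met by a perturbed difference-of-convex graph, with square-root dependence on the noise level in each dimension.
- The exact growth exponent of the number of changes in a patient's recommended action, for two rewards.
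- A correction to the claim of Lizotte et al. (2012, Section 4.4.1) that three rewards have the same asymptotic complexity as two.

## 3. Background

We first define the fitted functions and the sampling model. We then identify the existing techniques that our proofs use.

### 3.1 Problem Framework

Fix $T\ge2$, $D\ge2$, a finite action set $\mathcal A$, and feature maps $\phi_t(s,a)\in\mathbb R^p$. Put $d=D-1$. We write preferences as
$$\delta(x)=\Big(x_1,\dots,x_d,\,1-\sum_jx_j\Big),\qquad x\in\Delta=\Big\{x\ge0:\sum_jx_j\le1\Big\}.$$
The data are $N$ trajectories $(s^i_t,a^i_t,r^i_t)_{t\le T}$ with $r^i_t\in\mathbb R^D$. Let $\phi^i_t=\phi_t(s^i_t,a^i_t)$ and $\hat\Sigma_t=\frac1N\sum_i\phi^i_t\phi_t^{i\mathsf T}$. Starting from $\hat V_{T+1}=0$, fitted-Q iteration computes
$$
\begin{aligned}
\hat\beta_t(x)&=\hat\Sigma_t^{-1}\frac1N\sum_i\phi^i_t\Big(\langle r^i_t,\delta(x)\rangle+\hat V_{t+1}(s^i_{t+1},x)\Big),\\
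\hat Q_t(s,a,x)&=\langle\phi_t(s,a),\hat\beta_t(x)\rangle,\qquad \hat V_t(s,x)=\max_a\hat Q_t(s,a,x).
\end{aligned}\tag{1}
$$
We use the pseudoinverse if $\hat\Sigma_t$ is singular. The formulas make sense for all $x\in\mathbb R^d$.

**Definition 1 (Population)** *Let $\mathcal M\subseteq\{1,\dots,T\}$ and $\sigma>0$. A population with noisy stages $\mathcal M$ and noise level $\sigma$ is a distribution of trajectories, together with feature maps, such that:*

1. *the features are bounded, and $E[\phi_t(s_t,a_t)\phi_t(s_t,a_t)^{\mathsf T}]$ is nonsingular for each $t$;*
2. *$r_t=\bar r_t+\sigma\xi_t$ for $t\in\mathcal M$ and $r_t=\bar r_t$ otherwise, where each $\bar r_t$ has finite moments of all orders;*
3. *the $\xi_t$ are standard Gaussian vectors in $\mathbb R^D$, independent of each other and of the base data $(s_t,a_t,\bar r_t)_{t\le T}$.*

The $N$ trajectories are independent draws from the population. We assume neither the Markov property nor a correct linear model. The base rewards $\bar r_t$ may be random and correlated. The definition therefore covers Gaussian errors whose joint covariance, given the states and actions, is bounded above and away from zero.

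**Definition 2 (Pieces)** *Let $P_t$ be the least number of convex sets covering $\Delta$ on each of which $\hat\beta_t$ is affine. The comparisons at stage $t$ are the functions*
$$\hat Q_t(s^i_t,a,\cdot)-\hat Q_t(s^i_t,a',\cdot),\qquad i\le N,\quad a,a'\in\mathcal A.$$
*Let $P^*$ be the number of sign vectors, with entries in $\{-,0,+\}$, that the comparisons at stages $2,\dots,T$ take on $\Delta$.*

Lemma 10 shows that $P_t\le P^*$. We prove upper bounds for $P^*$ and lower bounds for $P_t$. Throughout, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball, and $C,c$ are positive constants independent of $N$.

### 3.2 Related Techniques

We handle nonconvexity with the control functions of Veselý and Zajíček (1989). Layerwise decompositions into differences of convex functions are familiar for neural networks (Zhang et al., 2018).

Lemma 7 below is a version for functions of the economical coverings of convex bodies (Dudley, 1974; Bárány and Larman, 1988; Arya et al., 2017). Its use of volume products follows Arya et al. (2023), and its last step uses the change of variables of Minty (1962). We claim no novelty for that covering bound, but we prove the form we need. Square-root dependence on noise also occurs in the analysis of the simplex method by Bach and Huiberts (2025), which concerns convex polygons.

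Our lower bound multiplies oscillations by composition, as in Montúfar et al. (2014) and Telgarsky (2016). The additional difficulty here is that the weights are empirical frequencies from a population that cannot depend on $N$.

## 4. The Number of Pieces

We state the main theorem and then develop its ingredients. The proofs are in Appendix A.

**Definition 3 (Blocks)** *Split the list $2,3,\dots,T$ into blocks by cutting after every $t\in\mathcal M$ with $2\le t<T$. Let $b_0$ be the length of the block containing $T$. If it is the only block, put $\gamma=b_0=T-1$. Otherwise let $b$ be the greatest length of another block, and put*
$$\gamma=\max\{b_0,\;b+\tfrac14\}.$$

**Theorem 4** *Fix $T\ge2$, $D\ge2$, $\mathcal M$ and $\sigma>0$.*

*(a) Every population with these parameters satisfies $E\,P^*\le CN^{(D-1)\gamma}$.*

*(b) There are such a population and a stage $t$, neither depending on $N$, for which*
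$$P_t\ \ge\ \frac{N^{(D-1)\gamma}}{(\log N)^{4(D-1)T}}$$
*with probability tending to one. This population has two uniformly randomized actions, $2(D-1)$ features, and zero base rewards before stage $T$.*

| Noisy stages among $2,\dots,T-1$ | Exponent of $N$ |
|---|---|
| none | $(D-1)(T-1)$ |
| $k+1,\,2k+1,\dots$, with $T>k+1$ | $(D-1)(k+\frac14)$ |
| all, with $T\ge3$ | $\frac54(D-1)$ |

The intuition for the fraction $1/4$ is as follows. With two rewards, the slope of a fitted coefficient has total variation bounded independently of $N$. If the coefficient makes $k$ equal oscillations, their amplitude is therefore $O(k^{-2})$. They survive a perturbation of size $N^{-1/2}$ only when $k=O(N^{1/4})$.

### 4.1 Upper Bound: The Fit as a Perturbed Map

Put $\eta=N^{-1/2}$. When all $\hat\Sigma_t$ are invertible, (1) reads
$$\hat\beta_t(x)=R_t\delta(x)+\mathcal B_t(\hat\beta_{t+1}(x))+1_{t\in\mathcal M}\,\sigma\eta\,\hat\Sigma_t^{-1/2}Z_t\delta(x).\tag{2}$$
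Here $\mathcal B_T=0$ and
$$R_t=\frac1N\sum_i\hat\Sigma_t^{-1}\phi^i_t\bar r_t^{i\mathsf T},\qquad \mathcal B_t(\beta)=\frac1N\sum_i\hat\Sigma_t^{-1}\phi^i_t\max_a\langle\phi_{t+1}(s^i_{t+1},a),\beta\rangle .$$
Given the base data, the matrices $Z_t=(N\hat\Sigma_t)^{-1/2}\sum_i\phi^i_t\xi_t^{i\mathsf T}$ have independent standard Gaussian entries. We collect these entries in a vector $Z$.

For the upper bounds we rescale the features so that $|\phi_t|\le1$, which does not change the fitted values. Choose $\lambda>0$ below all eigenvalues of the population Gram matrices, and $\Lambda>\max_tE|\bar r_t|$. Let $\mathcal G$ be the event that
$$\hat\Sigma_t\succeq\lambda I\quad\text{and}\quad\frac1N\sum_i|\bar r^i_t|\le\Lambda\qquad\text{for all }t.$$
This event depends only on the base data. Moment bounds for sums of independent variables give $\Pr(\mathcal G^c)=O(N^{-k})$ for every $k$.

**Definition 5 (Perturbed maps)** *A function $g:\mathbb R^d\to\mathbb R$ controls $F:\mathbb R^d\to\mathbb R^q$ if $g+\langle e,F\rangle$ is convex whenever $|e|\le1$. Let $0<\eta\le1\le L$. A family of maps $F_z$, $z\in\mathbb R^n$, jointly continuous in $(z,x)$ and controlled by functions $g_z$, is $(\eta,L)$-perturbed if:*

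1. *$g_0$ is $L$-Lipschitz;*
2. *$|F_z(x)-F_0(x)|+|g_z(x)-g_0(x)|\le L\eta|z|$ for $|x|\le2$;*
3. *for $|x|\le2$ and standard Gaussian $Z$, the vector $F_{\sqrt2Z}(x)/\eta$ has density at most $L$.*

The factor $\sqrt2$ is used to handle Gaussian tails.

**Lemma 6** *Suppose $\mathcal M\ne\emptyset$, and fix base data in $\mathcal G$. The maps $F_z=(\hat\beta_t)_{t\in\mathcal M}$, defined by (2) with $Z=z$, are $(N^{-1/2},L)$-perturbed. The constant $L$ does not depend on $N$ or on the base data.*

### 4.2 Upper Bound: Perturbed Graphs and Affine Subspaces

A *patch* for a convex function $g$ is a nondegenerate ellipsoid $x_0+E$ with center $x_0\in\Delta$, such that $E\subseteq\frac12B$ and
$$g(x_0+h)+g(x_0-h)-2g(x_0)\le\eta\qquad\text{for all }h\in2E.$$
If $g$ is $L$-Lipschitz, every ball of radius $\eta/(4L)$ centered in $\Delta$ is a patch. Covering $\Delta$ takes about $\eta^{-d}$ such balls. Ellipsoids adapted to $g$ do better.

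**Lemma 7** *If $g:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz and $0<\eta\le1$, then $\Delta$ is covered by at most $C(d,L)\,\eta^{-d/2}$ patches.*

By a *polyhedron* we mean a finite intersection of open or closed half-spaces. A finite family of polyhedra in $\mathbb R^{d+q}$ has *stabbing number at most $M$* if, for every $d$-dimensional linear subspace, almost every translate of it meets at most $M$ members.

**Lemma 8** *Let $(F_z)$ be $(\eta,L)$-perturbed, and let $\mathcal K$ be a fixed family with stabbing number at most $M$. Over any patch for $g_0$, the graph of $F_Z$ meets at most $C(d,q,n,L)\,M$ members of $\mathcal K$ in expectation.*

Summing Lemma 8 over the patches of Lemma 7 gives our main tool.

**Theorem 9** *Under the hypotheses of Lemma 8, the graph of $F_Z$ over $\Delta$ meets at most $C(d,q,n,L)\,M\eta^{-d/2}$ members of $\mathcal K$ in expectation.*

The bound depends neither on the number of pieces of $F_Z$ nor on the size of $\mathcal K$. It needs no general-position assumption.

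### 4.3 Upper Bound: Separating the Blocks

We now treat the coefficients at the noisy stages as free variables. This removes the dependence of each block on the later ones. The blocks can then be subdivided simultaneously, so only the longest block affects the exponent.

**Lemma 10** *(a) Every data set satisfies $P_t\le P^*\le CN^{d(T-1)}$ for all $t$.*

*(b) Suppose $\emptyset\ne\mathcal M\subseteq\{2,\dots,T-1\}$, put $q=p|\mathcal M|$, and fix base data in $\mathcal G$. These data determine a partition $\mathcal K$ of $\mathbb R^{d+q}$ into polyhedra, with stabbing number at most $CN^{d\max(b_0,b)}$. The graph of $F_Z$ over $\Delta$ meets exactly $P^*$ of its members.*

When $b_0\le b$, Theorem 9 now gives $N^{db}\eta^{-d/2}=N^{d(b+1/4)}$. When $b_0>b$, the extra stages of the last block already cost as much as cutting $\Delta$ into sets of diameter $O(\eta)$. Applying Lemma 8 on each such set removes the factor $N^{d/4}$.

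### 4.4 Lower Bound: One Population for All Sample Sizes

The population in Theorem 4(b) uses two devices.

A *fold* is an alternating sum of hinge functions whose thresholds and weights decay geometrically. Its signs persist when the empirical frequencies are wrong by a factor of two. It therefore produces nearly $N$ sign changes from $N$ sampled patients. Its amplitudes are exponentially small, so we compose folds only across stages without noise.

A *zigzag* has amplitudes that decay almost quadratically. Nearly $N^{1/4}$ of its sign changes survive a noisy stage.

We put one fold at each stage of a block that attains $\gamma$. If this is not the last block, a zigzag supplies its input. We run one copy of the construction for each coordinate of $x$.

### 4.5 Complexity

For $D=2$, Algorithm 3 of Lizotte et al. (2012) creates an interior knot only where a comparison changes sign, and it solves one regression per knot at each stage. It therefore solves $O(N^\gamma)$ regressions in expectation. With noise at every stage, this is $O(N^{5/4})$ for every fixed horizon.

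For $D=3$, the same paper states that $\hat Q_{T-1}$ has $O(N|\mathcal A|)$ pieces. Theorem 4(b) with $T=2$ gives $N^{2-o(1)}$ pieces with two actions, even with noise. A planar triangulation is indeed linear in its number of vertices, but overlaying $N$ boundaries can create order $N^2$ new vertices. In general, the exponent for three rewards is twice the exponent for two.

## 5. Changes in the Recommended Action

Lizotte et al. (2012, Section 7.2) observe in their example that the learned policy is much simpler than the value function. At a noisy stage, we can bound the complexity of the policy regardless of which other stages are noisy.

Let $D=2$ and fix a state $s$. Let $W_t(s)$ be the number of maximal intervals of $[0,1]$, single points included, on which the set $\operatorname{argmax}_a\hat Q_t(s,a,x)$ is constant.

**Theorem 11** *For every population with $D=2$, every $t\in\mathcal M$ and every state $s$,*
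$$E\,W_t(s)\le CN^{1/4}.$$
*Conversely, for every $\mathcal M$, $\sigma$ and $t<T$, there are a population and a state $s$ such that $W_t(s)\ge\lfloor N^{1/4}/\log^3N\rfloor$ with probability tending to one.*

For example, take $\mathcal M=\{1\}$. The first-stage fit can have $N^{T-1-o(1)}$ pieces, while the decision aid shown to a new patient has only $O(N^{1/4})$ intervals in expectation.

## 6. Discussion and Future Work

### 6.1 Adding Noise Deliberately

An analyst whose trial has only end-of-study outcomes can add independent Gaussian noise to the rewards at every stage. On $\mathcal G$ the maps $\mathcal B_t$ are $\lambda^{-1}$-Lipschitz. By (2), the added noise changes the coefficients by at most $C\sigma N^{-1/2}|Z|$, uniformly over preferences. This is the usual scale of sampling error, multiplied by a constant of the analyst's choosing. For $T\ge3$, the exponent $\gamma$ falls from $T-1$ to $5/4$.

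### 6.2 Limitations

Our results concern growth in $N$ with everything else fixed. The constants in the proofs grow rapidly with $T$, $D$ and $p$, and the upper and lower bounds differ by logarithmic factors. The extremal populations are artificial. They show what can be guaranteed under Definition 1, and a particular trial may produce fewer pieces.

The upper bounds use Gaussian errors. Whether they hold for discrete outcomes, such as integer symptom scores, remains open.

## 7. Conclusion

We have determined the growth exponent of multiple-reward linear fitted-Q iteration on sampled data. It is governed by the gaps between noisy stages, and it equals $5(D-1)/4$ when every stage is noisy and $T\ge3$. With two rewards, the recommendation for an individual patient at a noisy stage before the last has exponent $1/4$.

## Appendix A. Proofs

We use John's theorem (John, 1948). Every convex body in $\mathbb R^k$ contains an ellipsoid whose concentric dilate by $k$ contains the body. For a body symmetric about the origin, the ellipsoid is centered there and the factor $\sqrt k$ suffices.

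We also use the Poincaré–Miranda theorem (see Kulpa, 1997). A continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, its $j$th coordinate is positive on one face perpendicular to the $j$th axis and negative on the opposite face.

### A.1 Proof of Lemma 6

Fix $z$ and write $V^i=\hat V_{t+1}(s^i_{t+1},\cdot)$. Define
$$g^{(T)}=0,\qquad g^{(t)}=\lambda^{-1}\Big(2g^{(t+1)}+\frac1N\sum_iV^i\Big).$$
We show by backward induction that $g^{(t)}$ controls $\hat\beta_t$. This holds for $t=T$ because $\hat\beta_T$ is affine.

Suppose it holds for $t+1$. Then $g^{(t+1)}$ is convex. So is $g^{(t+1)}+V^i$, as a maximum of convex functions. For $|e|\le1$, put $c_i=\lambda\langle e,\hat\Sigma_t^{-1}\phi^i_t\rangle\in[-1,1]$. Up to an affine function, $g^{(t)}+\langle e,\hat\beta_t\rangle$ equals
$$\frac1{\lambda N}\sum_i\Big[(1+c_i)\big(g^{(t+1)}+V^i\big)+(1-c_i)g^{(t+1)}\Big],$$
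which is convex. Hence $g_z=\sum_tg^{(t)}$ controls $F_z$.

On $\mathcal G$ we have $\|R_t\|\le\Lambda/\lambda$ and $\|\hat\Sigma_t^{-1/2}\|\le\lambda^{-1/2}$. Each maximum over actions is $1$-Lipschitz in $\beta$, and $\mathcal B_t$ is $\lambda^{-1}$-Lipschitz. Backward induction in (2) and in the definition of $g^{(t)}$ gives properties 1 and 2.

For property 3, fix $x$, replace $Z$ by $\sqrt2Z$, and let $t\in\mathcal M$. Given the noise at later stages, $\hat\beta_t(x)/\eta$ is Gaussian with covariance
$$2\sigma^2|\delta(x)|^2\,\hat\Sigma_t^{-1}\succeq(2\sigma^2/D)\,I.$$
Here we used $\hat\Sigma_t\preceq I$ and the fact that the entries of $\delta(x)$ sum to one. The joint density is thus a product of bounded conditional densities. ∎

### A.2 Proof of Lemma 7

Put $G(x)=g(x)+|x|^2/2$, let $G^*$ be its convex conjugate, and define
$$e(x,y)=G(x)+G^*(y)-\langle x,y\rangle\ge0,\qquad K_x=\{y:e(x,y)\le\eta\}.$$
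Let $y_0$ be a subgradient of $G$ at $x$, so that $e(x,y_0)=0$. Strong convexity gives $e(x,y)\le|y-y_0|^2/2$. Thus the closed convex set $K_x$ contains a ball of radius $\sqrt{2\eta}$. For $y\in K_x$ and a unit vector $h$,
$$\langle y,h\rangle\le\eta+G(x+h)-G(x)\le L+|x|+\tfrac32,\tag{3}$$
so $K_x$ is bounded. Consequently
$$\|h\|_x=\eta^{-1}\max_{y,y'\in K_x}\langle y-y',h\rangle$$
is a norm, and its unit ball $U_x$ lies in $\frac12B$.

*Nearby norms are comparable.* Convexity of $e(x,\cdot)$ gives, for all $y$ and $h$,
$$|\langle y-y_0,h\rangle|\le\|h\|_x\max\{\eta,e(x,y)\}.\tag{4}$$
Suppose $\|h\|_x\le\frac12$. Then
$$0\le G(x+h)-G(x)-\langle y_0,h\rangle=\sup_y\big[\langle y-y_0,h\rangle-e(x,y)\big]\le\eta/2.\tag{5}$$
We also have $e(x+h,y)-e(x,y)=G(x+h)-G(x)-\langle y,h\rangle$. By (4) and (5), it follows that $e(x+h,\cdot)\le2\eta$ on $K_x$ and $e(x,\cdot)\le2\eta$ on $K_{x+h}$. By convexity, $\{e(x,\cdot)\le2\eta\}\subseteq y_0+2(K_x-y_0)$, and likewise at $x+h$. Therefore
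$$\tfrac12\|\cdot\|_x\le\|\cdot\|_{x+h}\le2\|\cdot\|_x.\tag{6}$$

*Packing.* Put $\rho=1/(20\sqrt d)$. Suppose that $x_1,\dots,x_m\in\Delta$ and the sets $x_i+\rho U_{x_i}$ are disjoint.

For any $x$, John's theorem gives a centered ellipsoid $E$ such that $K_x$ contains a translate of $E$ and $K_x-K_x\subseteq2dE$. Then $U_x\supseteq\frac\eta{2d}E^\circ$, where $E^\circ$ is the polar ellipsoid. Hence $\operatorname{vol}(K_x)\operatorname{vol}(U_x)\ge c\eta^d$.

By (6), $U_x\subseteq2U_{x_i}$ for $x\in x_i+\rho U_{x_i}$. Integrating $\operatorname{vol}(K_x)$ over these disjoint sets gives
$$c\,m\,\eta^d\le\operatorname{vol}_{2d}(S),\qquad S=\{(x,y):|x|\le2,\ y\in K_x\}.$$
Any two points $(x,y),(x',y')$ of $S$ satisfy
$$\langle x-x',y-y'\rangle=e(x,y')+e(x',y)-e(x,y)-e(x',y')\ge-2\eta.$$
If $x+y=x'+y'$, this says that $|x-x'|^2\le2\eta$. The map $(x,y)\mapsto(x,x+y)$ preserves volume, and $x+y$ is bounded on $S$ by (3). Fubini's theorem gives $\operatorname{vol}_{2d}(S)\le C\eta^{d/2}$. Thus $m\le C\eta^{-d/2}$.

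*Covering.* Take a maximal such packing. For each $x\in\Delta$, the set $x+\rho U_x$ meets some $x_i+\rho U_{x_i}$. Applying (6) twice at a common point gives $\|\cdot\|_{x_i}\le4\|\cdot\|_x$, and so $x\in x_i+5\rho U_{x_i}$.

Choose centered ellipsoids $E_i$ with $5\rho U_{x_i}\subseteq E_i\subseteq\frac14U_{x_i}$. The sets $x_i+E_i$ cover $\Delta$. For $h\in2E_i$, adding (5) for $h$ and $-h$ bounds the second difference of $G$ at $x_i$ by $\eta$. The second difference of $g$ is no larger, so each $x_i+E_i$ is a patch. ∎

### A.3 Proof of Lemma 8

*Normalization.* Write the patch as $x_0+AB$ with $A$ invertible. Let $f_z$ be a coordinate of $F_z$, and let $\ell_\pm$ be affine functions supporting the convex functions $g_0\pm f_0$ at $x_0$.

The gaps $g_0\pm f_0-\ell_\pm$ are nonnegative. Their four values at $x_0+h$ and $x_0-h$ sum to twice the second difference of $g_0$. Each gap is therefore at most $2\eta$ on $x_0+2AB$. By property 2, the convex functions
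$$u\mapsto\eta^{-1}(g_z\pm f_z-\ell_\pm)(x_0+Au)$$
are bounded in absolute value by $2+L|z|$ on $2B$. Hence they are $2(2+L|z|)$-Lipschitz on $B$.

Take half the difference of these two functions, for each coordinate. We obtain an affine map $\ell$, independent of $z$, such that
$$H_z(u)=\eta^{-1}(F_z-\ell)(x_0+Au)$$
has supremum and Lipschitz constant at most $C(1+|z|)$ on $B$. An invertible affine change of coordinates, independent of $z$, takes the graph of $F_z$ over the patch to the graph $\Gamma_z$ of $H_z$ over $B$. It preserves stabbing numbers, so we work in the new coordinates.

*Meeting a ball.* For an integer $R\ge1$, let $\Omega_R$ be the event $R-1\le|Z|<R$. On this event, $H_Z$ is $CR$-Lipschitz and $\Gamma_Z$ lies in a fixed cube $X_R$ of side $CR$. On the same shell, the density of $Z$ is at most $2^{n/2}e^{-(R-1)^2/4}$ times the density of $\sqrt2Z$.

Consider a ball of radius $\rho$ that meets $B\times\mathbb R^q$, and fix a point $(u,w)$ of the intersection. If $\Omega_R$ occurs and $\Gamma_Z$ meets the ball, then $|H_Z(u)-w|\le CR\rho$. Property 3 gives
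$$\Pr(\Omega_R,\ \Gamma_Z\text{ meets the ball})\le Ce^{-(R-1)^2/4}R^q\rho^q.\tag{7}$$
This is trivially true for a ball that misses $B\times\mathbb R^q$.

*Meeting a convex set.* For a bounded convex set $K$, let $\pi(K)$ be the sum of the $q$-volumes of its projections onto the coordinate $q$-planes.

Suppose first that $K$ is a convex body. By John's theorem, it contains a rectangular box with sides $a_1\ge\dots\ge a_{d+q}$ and lies in a constant dilate of that box. It is therefore covered by $C\prod_{j\le q}(a_j/a_q)$ balls of radius $a_q$. The Cauchy–Binet formula, applied to a face of the box with sides $a_1,\dots,a_q$, gives $a_1\cdots a_q\le\pi(K)$. Summing (7) over the balls yields
$$\Pr(\Omega_R,\ \Gamma_Z\cap K\ne\emptyset)\le Ce^{-(R-1)^2/4}R^q\,\pi(K).\tag{8}$$
For any nonempty bounded polyhedron $K$, apply (8) to $\overline K+\varepsilon B$ and let $\varepsilon\downarrow0$. Since $\pi(\overline K+\varepsilon B)\to\pi(K)$, the bound holds for $K$ as well.

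*Summation.* The fibers of each coordinate projection are parallel $d$-dimensional affine subspaces. Almost every point of the projection of $X_R$ thus lies in the projections of at most $M$ of the sets $K\cap X_R$. Hence
$$\sum_{K\in\mathcal K}\pi(K\cap X_R)\le CMR^q.$$
By (8), the expected number of members met is at most $CM\sum_{R\ge1}R^{2q}e^{-(R-1)^2/4}\le CM$. ∎

### A.4 Proof of Lemma 10

We use two facts.

- A list of $m$ affine functions on $\mathbb R^d$ takes at most $(2m+1)^d$ sign vectors.
- Suppose a map $\beta$ is affine on a convex set, and the stage-$(t+1)$ comparisons formed from $\beta$ have constant signs there. Then each maximum in $\mathcal B_t$ is attained by a fixed action, so $\mathcal B_t\circ\beta$ is affine on that set.

(a) The map $\hat\beta_T$ is affine. Split $\Delta$ according to the signs of the stage-$T$ comparisons. This gives $O(N^d)$ polyhedra, on each of which $\hat\beta_{T-1}$ is affine. Split each of them by the stage-$(T-1)$ comparisons, and continue down to stage $2$. After $T-1$ rounds there are exactly $P^*$ nonempty polyhedra, and their number is at most $CN^{d(T-1)}$. Every $\hat\beta_t$ is affine on each. The argument is unchanged with pseudoinverses.

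(b) Write points of $\mathbb R^{d+q}$ as $(x,y)$ with $y=(y_t)_{t\in\mathcal M}$. Define
$$\tilde\beta_t(x,y)=\begin{cases}y_t,&t\in\mathcal M,\\ R_t\delta(x)+\mathcal B_t(\tilde\beta_{t+1}(x,y)),&t\notin\mathcal M.\end{cases}$$
These maps depend only on the base data, and $\tilde\beta_t(x,F_Z(x))=\hat\beta_t(x)$. Form the comparisons at stages $2,\dots,T$ from $\tilde\beta_t$, and let $\mathcal K$ be the partition by their signs. The graph of $F_Z$ over $\Delta$ meets exactly $P^*$ members.

At the last stage of each block, $\tilde\beta_t$ is affine. In round $k$, split by the comparisons at the $k$th stage from the end of every block that has such a stage. By induction and the second fact, these $O(N)$ comparisons are affine on each current part. After $\max(b_0,b)$ rounds we obtain $\mathcal K$, so its members are polyhedra. Within any $d$-dimensional affine subspace, each round multiplies the number of parts by $O(N^d)$. ∎

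### A.5 Proof of Theorem 4(a)

Absorb any noise at stages $1$ and $T$ into the base rewards. This preserves Definition 1 and the value of $\gamma$. If $\mathcal M$ is now empty, Lemma 10(a) is the required bound.

Otherwise, Lemma 10(a) shows that $\mathcal G^c$ contributes $O(1)$ to $E\,P^*$. We may therefore condition on base data in $\mathcal G$.

If $b_0\le b$, then Lemma 6, Lemma 10(b) and Theorem 9 bound the conditional expectation by $CN^{db}N^{d/4}=CN^{d\gamma}$.

Suppose instead that $k=b_0-b\ge1$, so that $\gamma=b_0$. The maps $\tilde\beta_t$ in the last block depend only on $x$. Split $\Delta$ in $k$ rounds by the comparisons at stages $T,\dots,T-k+1$. In the first round, also split by the hyperplanes of a grid of mesh $\eta/(4L\sqrt d)$. Only $O(\sqrt N)$ of these meet $\Delta$, so the result is a partition into $O(N^{dk})$ polyhedra $\tau$, determined by the base data.

Each $\tau$ has diameter at most $\eta/(4L)$ and hence lies in one patch. On $\tau\times\mathbb R^q$, the map $\tilde\beta_{T-k}$ is affine, and every block has at most $b$ stages left to process. The proof of Lemma 10(b) shows that
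$$\{K\cap(\tau\times\mathbb R^q):K\in\mathcal K\}$$
has stabbing number $O(N^{db})$. Applying Lemma 8 and summing over $\tau$ gives $O(N^{dk}N^{db})=O(N^{d\gamma})$. ∎

### A.6 Proof of Theorem 4(b)

Fix stages $t_0\le t_1$ with no noisy stage strictly between them. For the theorem, we take $\{t_0+1,\dots,t_1\}$ to be a block attaining $\gamma$. The case $t_0=t_1<T$ is used only in Section A.7. Put $t^*=\min(t_1+1,T)$.

Let $\chi_j=2dx_j-1$. We work on the cube $\chi\in[-1,1]^d$, which lies in $\Delta$. Denote the standard basis of $\mathbb R^{2d}$ by $e_1,e_1',\dots,e_d,e_d'$. Let $h_\ell$, for $\ell\ge1$, be the probability distribution proportional to $1/(\ell\log^2(\ell+1))$.

**Step 1: The population.** Each patient draws vectors $\psi_1,\dots,\psi_T\in\mathbb R^{2d}$ as described below. Actions are independent and uniform on $\{0,1\}$. The state consists of these vectors and a vector $c_t$, with
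$$\phi_t(s_t,a)=c_t+a\psi_t,\qquad c_1=0,\qquad c_{t+1}=\Pi_t\phi_t(s_t,a_t).$$
Here $\Pi_t$ is the identity for $t\ge t^*$, and the orthogonal projection onto the span of the $e_j'$ for $t<t^*$. The base rewards vanish before stage $T$, and $\bar r_T$ is determined by
$$\langle\bar r_T,\delta(x)\rangle=\Big\langle\phi_T(s_T,a_T),\ \sum_j(\chi_je_j+e_j')\Big\rangle .$$

There are finitely many kinds of patient, each with the same probability $\kappa$. Vectors not specified below are zero.

- For each stage $t$ and each basis vector, there is a *calibration* kind in which $\psi_t$ is that vector.
- For each $j\le d$ and $t_0\le t<t^*$, there is a *link* $(j,t)$. It draws $\ell$ with probability $h_\ell$ and sets $\psi_t=w_\ell e_j$ and $\psi_{t+1}=e_j-\theta_\ell e_j'$.

Put $K=4/\kappa$ and $\bar w=1/(8KT)$. A link with $t<t_1$ is a *fold*, with
$$\theta_\ell=2^{-\ell},\qquad w_\ell=\bar w\,(-1/16)^\ell.$$
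A link with $t=t_1$ exists only if $t_1<T$. It is a *zigzag*, with
$$\theta_\ell=\sum_{k\ge\ell}h_k,\qquad w_\ell=w'\,\frac{\nu_{\ell-1}-\nu_\ell}{h_\ell},\qquad \nu_0=0,\qquad \nu_\ell=(-1)^\ell\,\frac{h_\ell^2+h_{\ell+1}^2}{h_\ell}.$$
Since $|\nu_\ell|\le2h_\ell$ and $h_{\ell-1}/h_\ell$ is bounded, we can fix $w'>0$ so that $|w_\ell|\le\bar w$ for all $\ell$.

Each patient's features lie in one plane $\operatorname{span}(e_j,e_j')$ and have entries in $[-1,1]$. The calibration kinds make the population Gram matrices at least $(\kappa/2)I$. After adding noise at the stages in $\mathcal M$, we have a population in the sense of Definition 1.

**Step 2: A likely event.** Fix a link $(j,t)$, and suppress $j$ from the notation. Let $\hat m_\ell$ be the fraction of the sample that has this kind, index $\ell$, and $a_t=1$. Its mean is $m_\ell=\kappa h_\ell/2$. Put
$$S_t(y)=\sum_\ell\hat m_\ell w_\ell\,(y-\theta_\ell)_+,\qquad \varepsilon=N^{-1/2}\log N,\qquad n^*=\lfloor N/\log^4N\rfloor .$$
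With probability tending to one, all of the following hold:

1. $\hat\Sigma_t\succeq K^{-1}I$ for all $t$.
2. Each noise term in (2) has norm at most $\varepsilon$ throughout $\Delta$.
3. For every fold, $m_\ell/2\le\hat m_\ell\le2m_\ell$ for all $\ell\le n^*$.
4. For every zigzag, $|S_{t_1}(\theta_\ell)-E\,S_{t_1}(\theta_\ell)|\le\varepsilon$ for all $\ell\le N$.

Item 1 is the law of large numbers, and item 2 follows from item 1 and Gaussian tails. Item 3 follows from Chernoff's bound and a union bound, since $Nm_{n^*}\ge c\log^2N$. Item 4 follows from Hoeffding's inequality and a union bound. From now on we assume these events and take $N$ large.

**Step 3: The recursion.** By construction,
$$\hat V_{t+1}(s_{t+1},x)=\langle\phi_t(s_t,a_t),\Pi_t\hat\beta_{t+1}\rangle+\langle\psi_{t+1},\hat\beta_{t+1}\rangle_+ .$$
Regressing the first term returns $\Pi_t\hat\beta_{t+1}$ exactly. The second term contributes only for patients with both $\phi_t(s_t,a_t)\ne0$ and $\psi_{t+1}\ne0$. These patients belong to the links $(j,t)$.

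Each $\hat\Sigma_t$ is block diagonal, with one $2\times2$ block for each $j$. Let $(u_t,v_t)$ be the coordinates of $\hat\beta_t$ along $(e_j,e_j')$. For $t\ge t^*$ we obtain $(u_t,v_t)=(\chi_j,1)+O(\varepsilon)$. For $t_0\le t<t^*$, provided $v_{t+1}>0$, we obtain
$$(u_t,v_t)=(0,v_{t+1})+(\alpha_t,\alpha_t')\,v_{t+1}S_t(u_{t+1}/v_{t+1})+\text{noise}_t.\tag{9}$$
Here $(\alpha_t,\alpha_t')$ is the first column of the inverse of the $2\times2$ block. We have $|\alpha_t'|\le K$ and $1\le\alpha_t\le K$. The lower bound holds because the diagonal entries of $\hat\Sigma_t$ are at most one.

For $v>0$ we have $|vS_t(u/v)|\le\bar w|u|$. Backward induction now gives $|u_t|\le2$ and $|v_t-1|\le\frac12$ for all $t\ge t_0$, because each use of (9) changes $v$ by at most $1/(4T)+\varepsilon$.

Put $y_t=u_t/v_t$ for $t>t_0$. Let $y_{t_0}$ be $u_{t_0}$ minus its noise term. That term is affine in $x$, so $y_{t_0}$ is affine wherever $\hat\beta_{t_0}$ is. There is no noise strictly between $t_0$ and $t_1$, so
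$$y_t=\mu_t\,S_t(y_{t+1})\qquad(t_0\le t<t_1),\tag{10}$$
where each $\mu_t$ is a continuous function of $x$ with $\mu_t\ge\frac13$.

**Step 4: Sign changes at stage $t_1$.** We find a family $\mathcal I$ of subintervals of $[-1,1]$ with disjoint interiors and the following property. For $I\in\mathcal I$, we have $u_{t_1}\ge\varepsilon$ whenever $\chi_j$ is at one end of $I$, and $u_{t_1}\le-\varepsilon$ whenever it is at the other.

If $t_1=T$, take $\mathcal I=\{[-1,1]\}$.

If $t_1<T$, then $E\,S_{t_1}=(\kappa w'/2)f$, where $f(y)=\sum_\ell(\nu_{\ell-1}-\nu_\ell)(y-\theta_\ell)_+$. The function $f$ vanishes at zero and has slope $\nu_\ell$ on $(\theta_{\ell+1},\theta_\ell)$. Hence
$$f(\theta_\ell)=\sum_{k\ge\ell}\nu_kh_k=(-1)^\ell h_\ell^2.$$
Since $S_{t_1}$ is $1$-Lipschitz, (9) and item 4 show that at $\chi_j=\theta_\ell$, for $\ell\le N$,
$$u_{t_1}=\alpha_{t_1}v_{t_1+1}\,\frac{\kappa w'}2\,(-1)^\ell h_\ell^2+O(\varepsilon).$$
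Put $n_0=\lfloor N^{1/4}/\log^3N\rfloor$. For $\ell\le n_0+1$ we have $h_\ell^2\ge c\,\varepsilon\log N$. We may therefore take $\mathcal I=\{[\theta_{\ell+1},\theta_\ell]:\ell\le n_0\}$.

**Step 5: Sign changes of folds.** Put $n=\lfloor n^*/13^T\rfloor$, and let $n\le\ell\le n^*/2$. In a fold evaluated at $2^{1-\ell}$, the terms with index below $\ell$ vanish. We bound separately the term $\ell$, the terms $\ell+1,\dots,n^*$, and the remaining terms, whose frequencies sum to at most one. This gives
$$(-1)^\ell S_t(2^{1-\ell})\ \ge\ \bar w\,32^{-\ell}\Big(\frac{m_\ell}2-\frac{4m_\ell}{15}-2\cdot16^{\ell-n^*}\Big)\ \ge\ 3\cdot64^{-\ell}.\tag{11}$$
The last inequality holds for large $N$ because $m_\ell\ge1/N$.

For $t_0\le t\le t_1$, put $n_t=13^{t_1-t}n$. For $t_0<t\le t_1$, let
$$\mathcal J_t=\{[2^{-\ell},2^{1-\ell}]:n_t\le\ell<2n_t\}.$$
These intervals lie in $(0,2^{1-n_t}]$, and $2n_t\le n^*/2$. By (11), for $t_0\le t<t_1$:

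$(\ast)$ At the two ends of any $J\in\mathcal J_{t+1}$, the function $S_t$ has opposite signs, and $\mu_t|S_t|\ge2^{-12n_{t+1}}>2^{1-n_t}$.

Similarly, Step 4 gives $|y_{t_1}|>2^{1-n_{t_1}}$ whenever $\chi_j$ is an end of some $I\in\mathcal I$.

**Step 6: Counting.** An *itinerary* chooses, for each $j\le d$, an interval $I\in\mathcal I$ and intervals $J_t\in\mathcal J_t$ for $t_0<t\le t_1$. A point *realizes* it if, for every $j$,
$$\chi_j\in\operatorname{int}I,\qquad y_t\in\operatorname{int}J_t\quad(t_0<t\le t_1),\qquad y_{t_0}=0.$$

We first show that every itinerary is realized. Let $[y]_J$ be the point of $J$ nearest to $y$. On the box formed by the chosen intervals $I$, define continuous functions
$$\tilde y_{t_1}=y_{t_1},\qquad \tilde y_t=\mu_t\,S_t\big([\tilde y_{t+1}]_{J_{t+1}}\big).$$
On the two faces where $\chi_j$ is an end of $I$, the function $\tilde y_{t_1}$ lies on opposite sides of $J_{t_1}$. By $(\ast)$, the same holds for $\tilde y_t$ and $J_t$ at each successive stage. Hence $\tilde y_{t_0}$ has opposite signs on these faces.

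The Poincaré–Miranda theorem gives a point at which $\tilde y_{t_0}=0$ for every $j$. At this point each $\tilde y_t$ with $t>t_0$ lies in $\operatorname{int}J_t$, since otherwise $(\ast)$ would force $\tilde y_{t_0}\ne0$. For the same reason $\chi_j\in\operatorname{int}I$. By (10), $\tilde y_t=y_t$ there, so the point realizes the itinerary.

Next suppose that $\hat\beta_{t_0}$ is affine on a convex set containing two realizing points. Then $y_{t_0}=0$, for every $j$, on the segment joining them. Take the intervals of the first point's itinerary. By (10) and $(\ast)$, $y_{t_0+1}$ cannot reach an end of $J_{t_0+1}$ on the segment, so by continuity it stays in the interior. It follows in the same way that $y_{t_0+2}$ stays in $\operatorname{int}J_{t_0+2}$, and so on up to $\chi_j\in\operatorname{int}I$. The two points therefore realize the same itinerary.

Thus $P_{t_0}$ is at least the number of itineraries, which is at least $(|\mathcal I|\,n^{t_1-t_0})^d$. For the last block this is $n^{db_0}$. For another block of length $b$ it is $(n_0n^b)^d$. Since $4(t_1-t_0)+3<4T$, a block attaining $\gamma$ gives $P_{t_0}\ge N^{d\gamma}/(\log N)^{4dT}$ for large $N$. ∎

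### A.7 Proof of Theorem 11

For the upper bound, absorb the noise at all stages other than $t$ into the base rewards. On an interval where $\hat\beta_t$ is affine, the set of maximizing actions changes a bounded number of times. Hence $W_t(s)\le CP^*$, and $\mathcal G^c$ contributes $O(1)$ to the expectation. Condition on base data in $\mathcal G$. By Lemma 6, Theorem 9 applies to $F_Z=\hat\beta_t$ with $d=1$.

Fix a nonzero vector $v=\phi_t(s,a)-\phi_t(s,a')$, and consider the hyperplane
$$H=\{(x,y)\in\mathbb R^{1+p}:\langle v,y\rangle=0\}.$$
Partition $H\cap[-k,k)^{1+p}$ by half-open cubes of side $2^{-k}$. Almost every line in any given direction meets $H$ at most once, so this family has stabbing number at most one. By Theorem 9, the graph of $\hat\beta_t$ meets at most $CN^{1/4}$ of its members in expectation, uniformly in $k$.

Any finite set of distinct points of $H$ lies in distinct members for all large $k$. Fatou's lemma therefore bounds the expected number of zeros of $\langle v,\hat\beta_t\rangle$ in $[0,1]$ by $CN^{1/4}$. Finally, $W_t(s)$ is at most one plus twice the total number of zeros over all such $v$.

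For the lower bound, use the population of Section A.6 with $d=1$ and $t_0=t_1=t$. Let $s$ be the stage-$t$ state of the calibration kind with $\psi_t=e_1$. Then
$$\hat Q_t(s,1,x)-\hat Q_t(s,0,x)=u_t(x).$$
By Step 4, this function changes sign at least $n_0$ times with probability tending to one. ∎
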